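\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\def\x{{\bf x}} \def\y{{\bf y}} \def\p{{\bf p}} \def\q{{\bf q}} \def\c{{\bf c}}
\def\h{{\bf h}} \def\g{{\bf g}} \def\e{{\bf e}}
\def\cX{{\mathcal X}} \def\cA{{\mathcal A}} \def\cB{{\mathcal B}} \def\cK{{\mathcal K}}
\def\cW{{\mathcal W}} \def\cE{{\mathcal E}} \def\cF{{\mathcal F}} \def\cY{{\mathcal Y}}
\def\mR{{\mathbb R}} \def\mN{{\mathbb N}} \def\mE{{\mathbb E}} \def\mP{{\mathbb P}} \def\mT{{\mathbb T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Fully lifted random duality can converge arbitrarily slowly}
\author{Claude}
\date{Autonomous unpublished manuscript}
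\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We ask what the successive levels of Stojnic's \emph{fully lifted random duality theory} (fl RDT) can achieve. The setting is the feasibility of $\alpha n$ homogeneous Gaussian equations over a subset of the unit sphere, with the lifting exponents in their usual order. Let $\alpha_s$ be the threshold given by level $s+1$. For \emph{every} sequence $1>d_1\geq d_2\geq\dots>0$ with $sd_s$ nondecreasing, we construct a compact alphabet on the unit circle whose $n$-fold product has $\alpha_s=d_s$ for all $s$ and true threshold $\lim_s d_s$. Thus, on a separable problem for which the fl RDT threshold is exact in the limit, the hierarchy can converge arbitrarily slowly, or stay at a wrong value for any number of levels. The growth condition is necessary up to a constant: for every set, $s\alpha_s\leq 4s'\alpha_{s'}$ whenever $1\le s\leq s'$. Finally, for each $\epsilon>0$ we give non-product sets whose limiting duals agree at all levels and all parameter values, while their true thresholds take every value in $[0,1-\epsilon]$.

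\vspace*{0.25in} \noindent {\bf Index Terms: Random feasibility problems; Fully lifted random duality theory; Replica symmetry breaking; Lower bounds}.

\section{Introduction}

The subject of this paper is the random feasibility problem
\begin{eqnarray}
\mbox{find} & & \x\in\cX \nonumber\\
\mbox{subject to} & & G\x=0, \label{eq:feas}
\end{eqnarray}
where $\cX$ is a compact subset of the unit sphere and $G$ has $m=\lceil\alpha n\rceil$ rows of i.i.d. standard normals. The null space conditions of compressed sensing have this form. One wants the value of $\alpha$ beyond which the kernel of $G$ stays away from $\cX$.

Gordon \cite{Gordon} bounded this threshold through the Gaussian width. Stojnic's random duality theory (RDT) \cite{StoReg} showed that such bounds are exact under strong deterministic duality, and partial lifting \cite{StoLift} improved them in other cases. The fully lifted theory \cite{StoFl} attaches a decoupled \emph{random dual} to each level $r=1,2,\dots$. Its main theorem identifies the optimal value with a stationary value of this dual, under a hypothesis from \cite{StoSt} called the complete sfl RDT frame. In applications, one solves the stationarity equations on the first few levels. The values are then seen to converge quickly \cite{StoHop}, or no new solutions with ordered exponents are found (see \cite[Section 4.2]{StoPar}). Two improvements would be desirable: a bound on the number of levels that one needs, and the removal of the hypothesis. We show that neither is possible in general.

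Level $s+1$ of lifting corresponds to $s$ steps of replica symmetry breaking, and the closest earlier results concern spin glasses. Auffinger, Chen, and Zeng \cite{ACZ} proved that no finite number of steps is exact for Ising mixed $p$-spin models at zero temperature. Aronow and Lopatto \cite{AL} constructed, for each $s$, models that need exactly $s$ steps. These results say when the hierarchy terminates, but not how far from the truth it can stay. At a fixed positive temperature its error is $O(1/s)$, by the Lipschitz continuity of the Parisi functional \cite{Guerra}, and numerical work on the Sherrington--Kirkpatrick model indicates $s^{-4}$ \cite{OS}. For non-convex interactions, Mourrat \cite{MouNC} showed that natural variational formulas fail. For product reference measures, Chen and Mourrat \cite{CM} showed that the limit free energy, if it exists, is a critical value, and Boursier, Chen, Ho, Issa, and Mourrat \cite{BCHIM} identified it by first prescribing the empirical measure of the spins.

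We determine, up to a factor of $4$, which sequences of thresholds $\alpha_1\geq\alpha_2\geq\dots$ with $0<\alpha_1<1$ the hierarchy can produce for (\ref{eq:feas}), when the exponents are ordered. Theorem \ref{thm:gain} shows that $s\alpha_s$ is nondecreasing up to that factor, for every set. Theorem \ref{thm:main} realizes \emph{exactly} every nonincreasing sequence in $(0,1)$ for which $s\alpha_s$ is nondecreasing. It uses the product of a single planar alphabet, and the true threshold is the limit of the sequence. Corollary \ref{cor:smooth} transfers the slow convergence to a smooth separable objective on the whole sphere. Theorem \ref{thm:blind} shows that for non-product sets even the entire limiting dual does not determine the threshold. The mechanism behind Theorem \ref{thm:main} is that each step of lifting inspects the set at only one length scale (Lemma \ref{lem:scales}). Our alphabet can look large at any $s$ scales, but not at many scales at once.

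Several tools are borrowed. The martingale representation in Lemma \ref{lem:mart} comes from \cite{BD,AC,MouUn}. Testing it with a Gaussian channel uses stochastic localization in the form of \cite{EM}, and is close to Zadik's Bayesian treatment of the Gaussian width \cite{Zadik}. Sets with staggered blocks of zero digits go back to Besicovitch and Moran \cite{BM}. The relevance of fractal alphabets to linear measurements is known from the work of Wu and Verd\'u \cite{WV}.

\section{Random equality constrained programs}

Let $\cX=\cX_n$ be a nonempty compact subset of the unit sphere of $\mR^N$, with $N=O(n)$. In \cite{StoFl} one has $N=n$. Our examples have $N=2n$, which only changes the normalization. The random primal and the true threshold are
\[
\xi(\cX)=\min_{\x\in\cX}\max_{\|\y\|=1}\y^TG\x=\min_{\x\in\cX}\|G\x\|,\qquad
\alpha_*(\cX)=\inf\Big\{\alpha>0:\ \liminf_{n\to\infty}\frac{\mE\,\xi(\cX)}{\sqrt n}>0\Big\}.
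\]
This is the problem of \cite[Section 3.2.1]{StoFl} with equalities only and zero right-hand side. Throughout, $\g$ is a standard normal vector, $\sigma_\cK(\h)=\max_{\x\in\cK}\h^T\x$, and $C$ denotes absolute constants.

\subsection{The fully lifted dual}

A \emph{triple with $s$ steps} consists of
\[
0=c_0<c_1<\dots<c_s,\qquad 0=p_{-1}\leq p_0\leq\dots\leq p_s=1,\qquad 0=q_{-1}\leq q_0\leq\dots\leq q_s=1 .
\]
Steps with equal exponents merge into one, so the strictness costs nothing. For a function $H$ set $H_s=H$ and
\begin{equation}\label{eq:rec}
H_{j-1}(\h)=\frac1{c_j}\log\mE\exp\Big(c_jH_j\big(\h+\sqrt{q_j-q_{j-1}}\,\g\big)\Big)\quad(1\le j\le s),\qquad \mT_{\q,\c}H=\mE H_0(\sqrt{q_0}\,\g).
\end{equation}
The limiting random dual is
\begin{equation}\label{eq:dual}
\psi_{rd}(\p,\q,\c)=\frac12\sum_{j=1}^sc_j(p_jq_j-p_{j-1}q_{j-1})-\Psi_\cX(\q,\c)-\Psi_\cY(\p,\c),
\end{equation}
where, with the norm taken on $\mR^m$,
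\[
\Psi_\cX(\q,\c)=\limsup_{n\to\infty}\frac1n\mT_{\q,\c}\big[\sqrt n\,\sigma_\cX\big],\qquad
\Psi_\cY(\p,\c)=\lim_{n\to\infty}\frac1n\mT_{\p,\c}\big[-\sqrt n\,\|\cdot\|\big].
\]
This is the level $r=s+1$ dual of \cite[Theorem 3]{StoFl} for $f=0$ and $x=y=1$. We have reversed the indices and displayed the factor $\sqrt n$ that comes from the ground state rescaling. The case $s=0$ is the non-lifted dual, and $s=1$, $p_0=q_0=0$ is the partially lifted one.

Call a triple \emph{$\p$-stationary} if $\partial\psi_{rd}/\partial p_j=0$ for $0\leq j<s$, and define
\[
\alpha_s(\cX)=\inf\{\alpha>0:\ \psi_{rd}>0\mbox{ at some $\p$-stationary triple with at most $s$ steps}\}.
\]
The system in \cite{StoFl} also asks for stationarity in $\q$ and $\c$. Hence none of its solutions on the first $s+1$ levels detects infeasibility below $\alpha_s$. In Theorem \ref{thm:main} the two notions will give the same threshold.

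\begin{lemma}\label{lem:max}
For functions $H^1,\dots,H^P$ one has $(\max_iH^i)_0\leq\max_iH^i_0+\sum_{j=1}^s c_j^{-1}\log P$. If $P$ is fixed and each $H_0^i(\sqrt{q_0}\,\g)$ has variance $O(n)$, then $\mT_{\q,\c}\max_iH^i=\max_i\mT_{\q,\c}H^i+O(\sqrt n)$.
\end{lemma}
\begin{proof}
In each step of (\ref{eq:rec}), bound the maximum of the exponentials by their sum. In the final expectation, bound the largest deviation from the mean by the sum of the absolute deviations. The reverse inequality holds since $\mT_{\q,\c}$ is monotone.
\end{proof}
The recursion (\ref{eq:rec}) acts term by term on sums of functions of disjoint groups of coordinates. This gives the variance condition wherever we use it.

\subsection{Stationarization}

A \emph{profile with at most $s$ steps} is a nondecreasing right-continuous step function $\gamma:[0,\theta)\to[0,\infty)$ with at most $s$ positive values. We write $\Gamma(t)=\int_0^t\gamma$. A pair $(\q,\c)$ gives the profile equal to $c_j$ on $[q_{j-1},q_j)$, with $\theta=1$. For any $\theta$, we define $\mT_\gamma$ by (\ref{eq:rec}) with $q_s=\theta$. For a compact subset $\cK$ of a centered sphere of radius $\varrho$, set
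\[
\cW(\cK,\gamma)=\mT_\gamma\sigma_\cK-\frac{\varrho^2}2\Gamma(\theta),\qquad W_\cX(\gamma)=\limsup_{n\to\infty}\frac1n\cW(\sqrt n\cX,\gamma),
\]
and let
\begin{equation}\label{eq:F}
F_\alpha(\gamma)=\frac12\min_{\ell>0}\Big(\ell+\alpha\int_0^\theta\frac{dt}{\ell+\Gamma(t)}\Big).
\end{equation}
This has the form of the zero temperature spherical functional \cite{CS}. The minimizer is the unique $\ell>0$ with $\alpha\int_0^\theta(\ell+\Gamma)^{-2}=1$. The profile $\hat\gamma(t)=\sqrt\theta\,\gamma(\theta t)$ lives on $[0,1)$, and homogeneity gives
\begin{equation}\label{eq:scale}
\cW(\cK,\gamma)=\sqrt\theta\,\cW(\cK,\hat\gamma),\qquad F_\alpha(\gamma)=\sqrt\theta\,F_\alpha(\hat\gamma).
\end{equation}

\begin{lemma}\label{lem:stat}
For each $(\q,\c)$ exactly one $\p$ makes the triple $\p$-stationary, and there $\psi_{rd}=F_\alpha(\gamma)-W_\cX(\gamma)$.
\end{lemma}
\begin{proof}
Let $\bar c=c_j$ on $[p_{j-1},p_j)$ and $z(v)=\chi+\int_v^1\bar c$. We first show that
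\begin{equation}\label{eq:Y}
-\Psi_\cY(\p,\c)=\frac12\min_{\chi>0}\Big(\chi+\alpha\int_0^1\frac{dv}{z(v)}\Big).
\end{equation}
One has $-\sqrt n\|\h\|=\sup_{\chi>0}H^\chi(\h)$, where $H^\chi(\h)=-n\chi/2-\|\h\|^2/(2\chi)$. A step with exponent $c$ and variance $\Delta$ maps the scalar function $-h^2/(2z)$ to $-h^2/(2(z+c\Delta))-\frac1{2c}\log(1+c\Delta/z)$. Therefore $\mT_{\p,\c}H^\chi=-\frac n2\chi-\frac m2\int_0^1dv/z$. Moreover,
\[
-\sqrt n\|\h\|\leq\epsilon n+\max\Big\{-Mn,\ \max_{\chi\in\{\epsilon,2\epsilon,\dots\},\ \chi\leq M+\epsilon}H^\chi(\h)\Big\}.
\]
Lemma \ref{lem:max}, followed by $\epsilon\to0$ and $M\to\infty$, gives (\ref{eq:Y}).

The minimum in (\ref{eq:Y}) is nondegenerate and the formula extends smoothly across the boundary of the range of $\p$. Since $\partial z(v)/\partial p_j=-(c_{j+1}-c_j){\bf 1}_{v<p_j}$, we get
\[
\frac{\partial\psi_{rd}}{\partial p_j}=\frac{c_{j+1}-c_j}2\big(t(p_j)-q_j\big),\qquad t(v)=\alpha\int_0^vz^{-2},
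\]
and the minimality of $\chi$ reads $t(1)=1$. So $\p$-stationarity means that $t(p_j)=q_j$ for all $j$. In that case change variables from $v$ to $t$ and put $w=\alpha/z$. Then $dw=\gamma\,dt$, so $w=\ell+\Gamma$ for some $\ell>0$, and $dv=\alpha w^{-2}dt$. As $\int dv=1$, this $\ell$ is the minimizer in (\ref{eq:F}), and
\begin{equation}\label{eq:p}
p_j=\alpha\int_0^{q_j}w^{-2}dt,\qquad\chi=\alpha/w(1).
\end{equation}
Conversely, define $\p$ and $\chi$ by (\ref{eq:p}). The inverse change of variables shows that $t(p_j)=q_j$ for all $j$. Finally, $dz=-\gamma\,dv$ and $z\,dt=w\,dv=\alpha\,dv/z=\alpha\,dt/w$, so
\[
\sum_{j=1}^sc_j(p_jq_j-p_{j-1}q_{j-1})=\int\gamma\,d(vt)=-\int t\,dz+\int v\,dw=w(1)-\chi .
\]
Substitution into (\ref{eq:dual}) gives $\psi_{rd}=\frac12\big(\Gamma(1)+\ell+\alpha\int_0^1dt/w\big)-\Psi_\cX=F_\alpha-W_\cX$.
\end{proof}

By Lemma \ref{lem:stat} and (\ref{eq:scale}), with profiles on intervals of any length,
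\begin{equation}\label{eq:thr}
\alpha_s(\cX)=\inf\{\alpha>0:\ F_\alpha(\gamma)>W_\cX(\gamma)\mbox{ for some profile with at most $s$ steps}\}.
\end{equation}

\subsection{Martingale representation}

The next identity is known in essence \cite{BD,AC,MouUn}. We include its short proof.

\begin{lemma}\label{lem:mart}
One has
\begin{equation}\label{eq:mart}
\cW(\cK,\gamma)=\max\Big(\mE\,\x^TB_\theta-\frac12\int_0^\theta\gamma(t)\,\mE\|\x-M_t\|^2dt\Big),\qquad M_t=\mE[\x\,|\,\cF_t].
\end{equation}
The maximum is over filtrations $(\cF_t)$, $(\cF_t)$-Brownian motions $B$, and $\cK$-valued random vectors $\x$. Consequently, if $\tilde\gamma$ is a profile on $[0,\tilde\theta)$ with $\tilde\theta\leq\theta$ and $\tilde\Gamma\geq\Gamma$ on $[0,\tilde\theta]$, then $\cW(\cK,\tilde\gamma)\leq\cW(\cK,\gamma)$.
\end{lemma}
\begin{proof}
Let $V(t,\cdot)$ be the result of running (\ref{eq:rec}) from $\sigma_\cK$ over the interval $[t,\theta)$. It is $\varrho$-Lipschitz and $V(0,0)=\mT_\gamma\sigma_\cK$. Between the jumps of $\gamma$ it solves
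\begin{equation}\label{eq:pde}
\partial_tV+\tfrac12\big(\Delta V+\gamma\|\nabla V\|^2\big)=0.
\end{equation}
For a bounded progressive process $U$ and $Z_t=B_t+\int_0^t\gamma U$, It\^o's formula gives
\[
V(0,0)=\mE\Big[\sigma_\cK(Z_\theta)-\frac12\int_0^\theta\gamma\|U\|^2+\frac12\int_0^\theta\gamma\|U-\nabla V(t,Z_t)\|^2\Big].
\]
Taking $U=M$ and using $\sigma_\cK(Z_\theta)\geq\x^TZ_\theta$, we obtain $V(0,0)\geq\mE\,\x^TB_\theta+\frac12\int\gamma\,\mE\|M\|^2$. Now take $U_t=\nabla V(t,Z_t)$, which is possible by Girsanov's theorem, and let $\x$ be a measurable maximizer of $\x^TZ_\theta$. Then
\[
V(0,0)=\mE\,\x^TB_\theta+\mE\int\gamma\big(M^TU-\tfrac12\|U\|^2\big)\leq\mE\,\x^TB_\theta+\frac12\int\gamma\,\mE\|M\|^2 .
\]
As $\mE\|M_t\|^2=\varrho^2-\mE\|\x-M_t\|^2$, this proves (\ref{eq:mart}), with an $\cF_\theta$-measurable maximizer.

For the last claim, take such a maximizer for $\tilde\gamma$ and continue $B$ independently after $\tilde\theta$. The function $\mE\|\x-M_t\|^2$ is nonincreasing and vanishes for $t\ge\tilde\theta$. It is thus a positive mixture of indicators of intervals $[0,t)$ with $t\leq\tilde\theta$. Its integral against $\gamma$ is therefore at most its integral against $\tilde\gamma$.
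\end{proof}

\section{The largest possible gain from lifting}

We begin with the restriction that holds for all sets.

\begin{theorem}\label{thm:gain}
For any compact subsets $\cX=\cX_n$ of the unit sphere as above, and all $1\leq s\leq s'$,
\[
\alpha_{s'}(\cX)\leq\alpha_s(\cX)\leq\frac{4s'}s\,\alpha_{s'}(\cX).
\]
\end{theorem}
\begin{proof}
The first inequality holds by definition. For the second, let $\gamma$ have at most $s'$ steps and satisfy $F_\alpha(\gamma)>W_\cX(\gamma)$. We may assume that it has more than $s$ positive values, as otherwise $\alpha_s\le\alpha$. Put $v=2F_\alpha(\gamma)$ and $J=\int_0^\theta dt/(v+\Gamma)$. The choice $\ell=v/2$ in (\ref{eq:F}) gives $v\leq v/2+2\alpha J$, so $\alpha J\geq v/4$.

Among the intervals on which $\gamma$ is constant, keep the one where $\gamma=0$, if any, and the $s$ others that contribute most to $J$. Together they contribute at least $(s/s')J$. Let $\tilde\theta$ be the last right endpoint of a kept interval. Let $\tilde\Gamma$ interpolate $\Gamma$ linearly between $0$ and the successive right endpoints of the kept intervals. Since $\Gamma$ is convex, $\tilde\Gamma\geq\Gamma$ on $[0,\tilde\theta]$, and the derivative $\tilde\gamma$ is a profile with at most $s$ steps. By Lemma \ref{lem:mart}, $W_\cX(\tilde\gamma)\leq W_\cX(\gamma)$.

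Each kept interval $[a,b]$ lies in its own linear piece $[\tilde a,b]$ of $\tilde\Gamma$. The mean of $1/(v+\tilde\Gamma)$ on $[\tilde a,b]$ is the mean of the decreasing function $1/(v+\cdot)$ on $[\Gamma(\tilde a),\Gamma(b)]$. This is at least its mean on $[\Gamma(a),\Gamma(b)]$, which is the mean of $1/(v+\Gamma)$ on $[a,b]$. Hence $\int_0^{\tilde\theta}dt/(v+\tilde\Gamma)\geq(s/s')J$.

Let $\tilde\alpha=4s'\alpha/s$. For $\ell\leq v$ we get $\tilde\alpha\int_0^{\tilde\theta}dt/(\ell+\tilde\Gamma)\geq4\alpha J\geq v$. For $\ell\ge v$ the first term in (\ref{eq:F}) is already at least $v$. Therefore $F_{\tilde\alpha}(\tilde\gamma)\geq v/2>W_\cX(\tilde\gamma)$, and (\ref{eq:thr}) gives $\alpha_s\leq\tilde\alpha$.
\end{proof}

In particular $\alpha_s\geq\alpha_1/(4s)$. If the second level gives a positive threshold, then no finite level gives threshold zero.

\section{Separable problems with prescribed thresholds}

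We now show that nothing else restricts the sequence $(\alpha_s)$ in the range $(0,1)$. Identify $\mR^2$ with the complex plane, let $\cA$ be a compact subset of the unit circle, and put $\cX_\cA=n^{-1/2}\cA^n\subset\mR^{2n}$. Here $\alpha=1$ means as many equations as angles. The dual decouples over the $n$ letters, so that $W_{\cX_\cA}(\gamma)=\cW(\cA,\gamma)$.

\subsection{One scale per step}

For a probability measure $\nu$ on $\cA$, let $I_\nu(\lambda)$ be the mutual information between $\x\sim\nu$ and $\sqrt\lambda\,\x+\g$. If $M$ is the posterior mean of $\x$, the I-MMSE identity \cite{GSV} states that $2I_\nu'(\lambda)=\mE\|\x-M\|^2$. Set
\[
I^\alpha(\lambda)=\frac\alpha2\log\Big(1+\frac\lambda\alpha\Big),\qquad\Lambda_\nu(\tau)=(I_\nu-I^\alpha)(e^\tau-\alpha)\quad(\tau\geq\log\alpha).
\]

\begin{lemma}\label{lem:scales}
Let $\gamma$ be a profile on $[0,1)$ with at most $s$ steps. There are finite nonnegative measures $\mu_0,\dots,\mu_s$ on $[\log\alpha,\infty)$ and real numbers $\tau_0=\log\alpha,\tau_1,\dots,\tau_s$, depending only on $\gamma$ and $\alpha$, such that for every $\cA$ and every $\nu$ on $\cA$,
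\begin{equation}\label{eq:info}
\cW(\cA,\gamma)-F_\alpha(\gamma)\geq\sum_{j=0}^s\int\Lambda_\nu\,d\mu_j,
\end{equation}
and such that for every $j$ and every real $\bar\tau$,
\begin{equation}\label{eq:conc}
\int_{[\bar\tau,\infty)}\big|\tau-\max(\tau_j,\bar\tau)\big|\,d\mu_j(\tau)\leq200\,\mu_j([\bar\tau,\infty)).
\end{equation}
\end{lemma}
\begin{proof}
Let $w=\ell+\Gamma$, with $\ell$ the minimizer in (\ref{eq:F}). For $t<1$ define
\[
R(t)=\int_t^1w^{-2},\qquad\eta=wR,\qquad\tau=-\log R,\qquad\lambda=e^\tau-\alpha,\qquad\omega=2\eta-\gamma\eta^2 .
\]
Then $R(0)=1/\alpha$, $\lambda(0)=0$, and $d\lambda=\eta^{-2}dt$.

Take $\x\sim\nu$ and an independent Brownian motion $B'$. Let $(\cF_t)$ be generated by $Y_t=\x\int_0^t\eta^{-1}+B'_t$, $t<1$. The statistic $\int_0^t\eta^{-1}dY$ is sufficient for $\x$, so $\mE\|\x-M_t\|^2=2I'_\nu(\lambda(t))$. The innovation $B_t=B'_t+\int_0^t\eta^{-1}(\x-M)$ is an $(\cF_t)$-Brownian motion. It extends to $t=1$, and $\mE\,\x^TB_1=\int_0^12\eta^{-1}I_\nu'(\lambda)\,dt$. Lemma \ref{lem:mart} gives
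\begin{equation}\label{eq:omega}
\cW(\cA,\gamma)\geq\int_0^1\Big(\frac2\eta-\gamma\Big)I'_\nu(\lambda)\,dt=\int\omega\,dI_\nu(\lambda).
\end{equation}
Since $(I^\alpha)'(\lambda)=\alpha R/2$, the same integral for $I^\alpha$ equals
\begin{equation}\label{eq:omega2}
\int\omega\,dI^\alpha(\lambda)=\alpha\int_0^1\frac{dt}w-\frac\alpha2\int R\,dw=\frac\alpha2\int_0^1\frac{dt}w+\frac\ell2=F_\alpha(\gamma).
\end{equation}

We next study $\omega$ as a function of $\tau$. For $t'\geq t$ we have $w(t')\geq w(t)+\gamma(t)(t'-t)$, which implies $\gamma\eta<1$. Also $d\eta/d\tau=-\eta(1-\gamma\eta)$, so $\eta$ decreases, and it tends to $0$. On an interval where $\gamma=c$,
\[
\varphi:=-\frac{d\omega}{d\tau}=2\eta(1-c\eta)^2,\qquad\frac{d\log\varphi}{d\tau}=3c\eta-1\in[-1,2].
\]
Where $\gamma$ jumps from $c$ to $c'$, the function $\omega$ drops by $(c'-c)\eta^2\leq\eta$. Thus $\omega$ decreases to $0$. Let $\mu_j$ consist of the density $\varphi$ on the $\tau$-interval where $\gamma=c_j$, together with the drop at the right endpoint of that interval. Set $\mu_j=0$ if there is no such interval. Then $\sum_j\mu_j=-d\omega$, and (\ref{eq:info}) follows from (\ref{eq:omega}), (\ref{eq:omega2}), and Fubini's theorem.

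Let $\tau_j$ be the first point of the closed $j$th interval at which $c_j\eta\leq1/2$, or its right endpoint if there is none. For $j=0$ this is $\log\alpha$. To the left of $\tau_j$ we have $(\log\varphi)'\geq1/2$. To the right of it we have $\eta/2\leq\varphi\leq2\eta$ and $(\log\eta)'\leq-1/2$. Let $Q$ be the part of the closed interval that lies in $[\bar\tau,\infty)$. We may assume that $Q$ is nonempty, and then it contains $\tau^*=\max(\tau_j,\bar\tau)$. On $Q$,
\[
\varphi(\tau)\leq4\varphi(\tau^*)e^{-|\tau-\tau^*|/2},
\]
and an atom at a point $\tau>\tau^*$ has mass at most $2\varphi(\tau^*)e^{-(\tau-\tau^*)/2}$. So the left side of (\ref{eq:conc}) is at most $34\varphi(\tau^*)$. If $Q$ has length at most $1$, then (\ref{eq:conc}) is trivial. Otherwise $Q$ contains an interval of length $1/2$ with endpoint $\tau^*$, so $\mu_j(Q)\geq\varphi(\tau^*)/(2e)$. As $68e<200$, this proves (\ref{eq:conc}).
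\end{proof}

\subsection{Alphabets with restricted digits}

For $E\subseteq\mN=\{1,2,\dots\}$ let $\zeta(E)$ be the point of the unit circle with angle $2\pi\sum_{k\in E}2^{-k}$. The set $E\cap[1,k]$ places $\zeta(E)$ in one of $2^k$ closed dyadic arcs, which we call the arcs of depth $k$. For $D\subseteq\mN$ let $\cA_D=\{\zeta(E):E\subseteq D\}$. Let $\nu_D$ be the law of $\zeta(E)$ when $E$ contains each element of $D$ independently with probability $1/2$. Set $S_D(u)=|D\cap[1,u]|$, $\Lambda_D=\Lambda_{\nu_D}$, and, for $\beta\ge0$,
\[
K_D(\beta)=\max_{\|\e\|=1}\log\int e^{\beta\e^T\x}d\nu_D(\x),\qquad\Phi_\alpha(\beta)=\max_{0\leq\rho<1}\Big(\beta\rho+\frac\alpha2\log(1-\rho^2)\Big).
\]

\begin{lemma}\label{lem:digits}
(a) For $0<\alpha\leq1$ and $u\geq1$,
\[
\min\big\{\Phi_\alpha(4^u)-K_D(4^u),\ \Lambda_D(u\log4)\big\}\geq(S_D(u)-\alpha u)\log2-C.
\]
(b) Let $\delta\in(0,1)$ and let $L$ be an integer that is large in terms of $\delta$. If $D\supseteq\{1,\dots,L\}$ and $0<\alpha\leq\delta$, then $K_D\leq\Phi_\alpha$ on $[0,4^L]$ and $\Lambda_D\geq0$ on $[\log\alpha,L\log4]$.
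\end{lemma}
\begin{proof}
(a) Let $u\geq0$ and $k=\lfloor u\rfloor$. Each value of $E\cap[1,k]$ has probability at most $2^{-S_D(u)}$, and $\e^T\x=1-\|\e-\x\|^2/2$. The maxima of $\exp(-4^u\|\e-\x\|^2/2)$ over the arcs of depth $k$ have sum at most $C$. Hence
\begin{equation}\label{eq:K}
K_D(4^u)\leq4^u-S_D(u)\log2+C.
\end{equation}
The choice $\rho=1-4^{-u}$ gives $\Phi_\alpha(4^u)\geq4^u-1-\alpha u\log2$, and the first bound follows. Next, $\sqrt\lambda\,|\g^T(\x-\x')|\leq\|\g\|^2+\lambda\|\x-\x'\|^2/4$, so
\[
I_{\nu_D}(\lambda)=-\mE\log\int e^{-\lambda\|\x-\x'\|^2/2-\sqrt\lambda\,\g^T(\x-\x')}d\nu_D(\x')\geq\frac\lambda2-K_D\Big(\frac\lambda2\Big)-2 .
\]
For $\lambda=4^u-\alpha$ with $u\ge1$ we have $\lambda/2\geq4^{u-1}$ and $I^\alpha(\lambda)\leq\alpha u\log2+1$. The second bound now follows from (\ref{eq:K}).

(b) Since $\Phi_\alpha\geq\Phi_\delta$, it suffices to prove the first claim for $\alpha=\delta$. By (a) it holds on $[\beta_0,4^L]$ for some $\beta_0=\beta_0(\delta)$. Let $\beta\leq\beta_0$. The measure $\nu_\mN$ is uniform on the circle. Write $\langle\cdot\rangle$ for the average over an angle $\vartheta$ with weight $e^{\beta\cos\vartheta}$. Integration by parts gives
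\[
K_\mN'=\langle\cos\vartheta\rangle=\beta\langle\sin^2\vartheta\rangle\leq\beta\big(1-(K_\mN')^2\big).
\]
The maximizer $\rho=\Phi_1'(\beta)$ solves $\rho=\beta(1-\rho^2)$. Thus $K_\mN'\le\Phi_1'$ and $K_\mN\leq\Phi_1$. Also $\rho\geq\beta/(1+\beta)$, so
\[
\Phi_\delta(\beta)-\Phi_1(\beta)\geq\frac{1-\delta}2\rho^2\geq\frac{(1-\delta)\beta^2}{2(1+\beta_0)^2}.
\]
The measure $\nu_D$ is invariant under rotation by $2\pi2^{-L}$. Its moments of order less than $2^L$ therefore agree with those of $\nu_\mN$, and $K_D(\beta)-K_\mN(\beta)\leq2\sum_{j\geq2^L}\beta^j/j!$. For large $L$ this is at most the last displayed quantity on all of $[0,\beta_0]$.

For the second claim let $b=\lambda+\alpha\leq4^L$. From $\beta\rho\leq\beta^2/(2b)+b\rho^2/2$ we get $\Phi_\alpha(\beta)\leq\beta^2/(2b)+\lambda/2-I^\alpha(\lambda)$. Apply the variational formula for relative entropy to the posterior law, with the test function $\x\mapsto bM^T\x$. Since $\|M\|\le1$, it gives
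\[
I_{\nu_D}(\lambda)\geq\mE\big[b\|M\|^2-\Phi_\alpha(b\|M\|)\big]\geq\frac b2\mE\|M\|^2-\frac\lambda2+I^\alpha(\lambda).
\]
Here $\mE\|M\|^2=1-2I'_{\nu_D}$ and $b\,(I^\alpha)'=\alpha/2$. So the inequality says that $(\lambda+\alpha)(I_{\nu_D}-I^\alpha)$ has nonnegative derivative. This function vanishes at $\lambda=0$.
\end{proof}

\subsection{Estimates for the random primal}

The true thresholds will be found by first and second moment arguments, without any use of the dual.

\begin{lemma}\label{lem:primal}
(a) Let $d<\alpha$ and let $l$ be large in terms of $\alpha$ and $d$. If a subset $\cX$ of the unit sphere of $\mR^{2n}$ is covered by $2^{dln}$ sets of diameter at most $11\cdot2^{-l}$, then $\inf_{\x\in\cX}\|G\x\|\geq2^{-l}\sqrt n$ with probability tending to $1$.

(b) Let $0<\alpha<d\leq\delta<1$ and let $L$ be large in terms of $\delta$. Suppose that $D_1,\dots,D_n$ contain $\{1,\dots,L\}$ and that $\frac1n\sum_hS_{D_h}(u)\geq du+(1-\delta)L-3$ for all $u\geq L$. Then $\mE\,\xi\big(n^{-1/2}\prod_h\cA_{D_h}\big)=O(1)$.
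\end{lemma}
\begin{proof}
(a) With probability tending to $1$, $\|G\|\leq(\sqrt\alpha+2)\sqrt n$. For a unit vector $\x$, one has $\mP(\|G\x\|\leq\epsilon\sqrt n)\leq(\epsilon\sqrt{e/\alpha})^m$. Choose one point of $\cX$ in each covering set that meets $\cX$. The union bound shows that the failure probability is at most $2^{dln}(C_\alpha2^{-l})^m+o(1)$, where $C_\alpha$ depends only on $\alpha$. For large $l$ this tends to $0$.

(b) By Lemma \ref{lem:digits}, $\frac1n\sum_hK_{D_h}\leq\Phi_d$ on $[0,\infty)$. Let $\nu$ be the product of the $\nu_{D_h}$, scaled by $n^{-1/2}$, and let $R$ be the inner product of two independent samples from $\nu$. Chernoff's bound with $\beta=d\rho/(1-\rho^2)$ gives $\mP(|R|\geq\rho)\leq2(1-\rho^2)^{dn/2}$. For large $n$ it follows that
\[
\mE(1-R^2)^{-m/2}\leq1+2\int_1^\infty v^{-dn/m}dv\leq C',
\]
where $C'$ depends only on $\alpha$ and $d$. Let $Z=\int e^{-b\|G\x\|^2/2}d\nu(\x)$ with $b>0$. Then $\mE Z=(1+b)^{-m/2}$ and
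\[
\mE Z^2=\mE\big((1+b)^2-b^2R^2\big)^{-m/2}\leq C'(\mE Z)^2 .
\]
By the Paley--Zygmund inequality, $Z\geq\mE Z/2$ with probability at least $1/(4C')$. On that event $b\xi^2\leq m\log(1+b)+\log4$. Letting $b\to\infty$ gives $\mP(\xi=0)\geq1/(4C')$. As $\xi$ is a $1$-Lipschitz function of $G$, its variance is at most $1$. Hence $(\mE\xi)^2\leq4C'$.
\end{proof}

\subsection{The construction}\label{sec:constr}

Call a sequence $(d_s)_{s\geq1}$ \emph{admissible} if $1>d_1\geq d_2\geq\dots>0$ and $sd_s$ is nondecreasing. Write $d_\infty=\lim_sd_s$. Put $\delta=d_1$, fix an integer $L$ that is large in terms of $\delta$, and define
\[
k_i=L^{2i^2}\quad(i\geq0),\qquad a_i=Lk_{i-1}\quad(i\geq1).
\]
Then $L=a_1<k_1<a_2<k_2<\dots$ and $a_i/k_i\to0$. For $E\subseteq\mN$, let $\delta_i(E)$ be the least $d\geq0$ such that $E$ has no element in $(a_i+dk_i,k_i]$. It takes at most $k_i$ values. The points $\zeta(E)$ with $\delta_i(E)=d$ are covered by $2^{a_i+dk_i}$ arcs of depth $k_i$. The alphabet is
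\begin{equation}\label{eq:alphabet}
\cA=\zeta(\cE),\qquad\cE=\Big\{E\subseteq\mN:\ \sum_{i\in J}\delta_i(E)\leq|J|\,d_{|J|}\mbox{ for every finite nonempty }J\subset\mN\Big\}.
\end{equation}
The family $\cE$ is closed in $\{0,1\}^\mN$, so $\cA$ is compact. It is closed under taking subsets, so $\cA_D\subseteq\cA$ for $D\in\cE$. It does not restrict the first $L$ digits, so $\cA$ is invariant under rotation by $\pi/2$.

For $J\subseteq\mN$ and $0\leq d\leq\delta$, let $D(J,d)$ be obtained from $\mN$ by deleting $(a_i+dk_i,k_i]$ for $i\in J$ and $(a_i,k_i]$ for $i\notin J$. Admissibility gives $\min(b,s)\,d_s\leq b\,d_b$ and $d_\infty\le d_b$ for all $b$. Therefore
\begin{equation}\label{eq:member}
D(J,d_s)\in\cE\quad\mbox{if }|J|\leq s,\qquad\mbox{and}\qquad D(\mN,d_\infty)\in\cE .
\end{equation}
Let $i\in J$ and $u\in[a_i,a_{i+1}]$. The deleted part of $(k_{i-1},u]$ has length $(\min(u,k_i)-a_i-dk_i)_+\leq(1-d)(u-a_i)$. Hence
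\begin{equation}\label{eq:count}
S_{D(J,d)}(u)\geq u-k_{i-1}-(1-d)(u-a_i)-2\geq du+(1-\delta)L-3 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $(d_s)$ be admissible, let $\cA$ be given by (\ref{eq:alphabet}), and let $\cX=n^{-1/2}\cA^n$. Then
\[
\alpha_s(\cX)=d_s\quad\mbox{for every }s\geq1,\qquad\mbox{and}\qquad\alpha_*(\cX)=d_\infty .
\]
More precisely, if $\alpha\leq d_s$, then $\psi_{rd}\leq0$ at every $\p$-stationary triple with at most $s$ steps. If $\alpha>d_s$, then $\psi_{rd}>0$ at some triple with at most $s$ steps that is stationary in all of $\p$, $\q$, and $\c$.
\end{theorem}
\begin{proof}
\emph{Step 1: the dual is nonpositive for $\alpha\leq d_s$.} Let $\gamma$ be a profile on $[0,1)$ with at most $s$ steps. Apply Lemma \ref{lem:scales} with $\bar\tau=L\log4$, and write $\max(\tau_j,\bar\tau)=u_j\log4$. Then $u_j\geq L$, and $u_0=L$. Let $J$ be the set of those $i$ for which $[a_i,a_{i+1})$ contains one of $u_1,\dots,u_s$, and let $D=D(J,d_s)$. By (\ref{eq:member}), $\nu_D$ is supported on $\cA$. By (\ref{eq:count}) and $S_D(L)=L$,
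\[
S_D(u_j)-\alpha u_j\geq(1-\delta)L-3,\qquad0\leq j\leq s.
\]
Between $u_j$ and $u$, the function $S_D(u)-\alpha u$ changes by at most $|u-u_j|+1$. Lemma \ref{lem:digits}(a) therefore gives, for every $j$ and every $\tau\geq\bar\tau$,
\[
\Lambda_D(\tau)\geq(1-\delta)L\log2-C-\tfrac12|\tau-u_j\log4| .
\]
For $\tau\leq\bar\tau$ we have $\Lambda_D\geq0$ by Lemma \ref{lem:digits}(b). We may assume that $(1-\delta)L\log2\geq C+100$. Then (\ref{eq:conc}) gives $\int\Lambda_D\,d\mu_j\geq0$ for every $j$. By (\ref{eq:info}), $F_\alpha(\gamma)\leq\cW(\cA,\gamma)$, and Lemma \ref{lem:stat} gives the claim.

\emph{Step 2: a positive value for $\alpha>d_s$.} Take a large $i$ and write $l_j=k_{i+j}$ for $1\leq j\leq s$. Let $\gamma$ take the values $l_1,\dots,l_s$ on consecutive intervals of lengths $4^{l_j}/l_j^2$, with $q_0=0$. Split $\cE$ into $P\leq\prod_jl_j$ classes according to the values $\delta_{i+1},\dots,\delta_{i+s}$. Note that $\log P=o(l_1)$ as $i\to\infty$. Let $\cK$ be the image of one class under $\zeta$. Using the subadditivity of $\sigma_\cK$ in each step of (\ref{eq:rec}), we get
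\[
\cW(\cK,\gamma)\leq\sum_{j=1}^s\frac1{l_j}\log\mE\exp\Big(2^{l_j}\sigma_\cK(\g)-\frac{4^{l_j}}2\Big)
=\sum_{j=1}^s\frac1{l_j}\log\int_{\mR^2}e^{-{\rm dist}(\h,2^{l_j}\cK)^2/2}\,\frac{d\h}{2\pi}.
\]
The set $2^{l_j}\cK$ is covered by $2^{a_{i+j}+\delta_{i+j}l_j}$ arcs of length $2\pi$, and each contributes at most $C$ to the integral. Lemma \ref{lem:max} and (\ref{eq:alphabet}) now give
\[
\cW(\cA,\gamma)\leq sd_s\log2+o(1)\qquad(i\to\infty).
\]
On the other hand, let $\Gamma_j=\sum_{j'\leq j}4^{l_{j'}}/l_{j'}$, with $\Gamma_0=0$. For $\ell\leq2\alpha s$,
\[
\int_0^\theta\frac{dt}{\ell+\Gamma}\geq\sum_{j=1}^s\frac1{l_j}\log\frac{2\alpha s+\Gamma_j}{2\alpha s+\Gamma_{j-1}}=s\log4-o(1).
\]
For larger $\ell$ we have $\ell/2\ge\alpha s$. Hence $F_\alpha(\gamma)\geq\alpha s\log2-o(1)$, which exceeds $\cW(\cA,\gamma)$ for large $i$. Together with Step 1 and (\ref{eq:thr}), this proves $\alpha_s=d_s$.

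\emph{Step 3: full stationarity.} Let $\alpha>d_s$ and $\Theta(\gamma)=F_\alpha(\gamma)-\cW(\cA,\gamma)$. Let $v$ be the supremum of $\Theta$ over profiles on $[0,1)$ with at most $s$ steps. Then $v>0$ by Step 2, and $v\leq\sqrt\alpha$ since $\cW\ge0$. Take a maximizing sequence along which each $q_j$ converges and each $c_j$ converges in $[0,\infty]$. Remove the steps with $c_j\to\infty$. By Lemma \ref{lem:mart} this does not increase $\cW$. For each fixed $\ell$ it changes the integral in (\ref{eq:F}) by $o(1)$. The truncated profiles converge to a profile $\gamma$ on some $[0,\theta)$, $\theta\leq1$, and by continuity $\Theta(\gamma)\geq v$. In particular $\theta>0$. By (\ref{eq:scale}), the supremum is attained.

Represent a maximizer with the least number of steps, so that $0\leq q_0<q_1<\dots$, and define $\p$ by (\ref{eq:p}). Since $\partial\psi_{rd}/\partial\p=0$, the partial derivatives of $\psi_{rd}$ in $\q$ and $\c$ equal those of $\Theta$. They vanish by maximality, except possibly for the one-sided derivative in $q_0$ when $q_0=0$. In that case $p_0=0$, and by (\ref{eq:pde}) this derivative is $\frac{c_1}2\|\nabla V(0,0)\|^2$. It vanishes because $\cA=-\cA$ makes $V(0,\cdot)$ even.

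\emph{Step 4: the true threshold.} If $\alpha<d_\infty$, apply Lemma \ref{lem:primal}(b) with all $D_h=D(\mN,d_\infty)$. By (\ref{eq:member}) and (\ref{eq:count}), it gives $\mE\,\xi(\cX)=O(1)$.

If $\alpha>d_\infty$, choose $s$ and $d$ with $d_s<d<\alpha$, and let $l_j=k_{i+j}$ with $i$ large. For any $E_1,\dots,E_n\in\cE$, (\ref{eq:alphabet}) yields an index $j\leq s$ with $\frac1n\sum_h\delta_{i+j}(E_h)\leq d_s$. So $\cA^n$ is a union of $s$ parts, and the $j$th part is covered by at most
\begin{equation}\label{eq:cover}
\big(l_j\,2^{a_{i+j}+d_sl_j}\big)^n\leq2^{dl_jn}
\end{equation}
products of arcs of depth $l_j$. After scaling by $n^{-1/2}$, these have diameter at most $2\pi2^{-l_j}$. Lemma \ref{lem:primal}(a), applied to each part, gives $\mP(\xi(\cX)\geq2^{-l_s}\sqrt n)\to1$. Thus $\alpha_*=d_\infty$.
\end{proof}

\subsection{Examples}

\subsubsection{Slow convergence, plateaus, and termination}

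Different admissible sequences give different behaviors of the hierarchy.
\begin{itemize}
\item Let $1>\epsilon_1\geq\epsilon_2\geq\dots>0$ tend to $0$, and take $d_s=\frac1s\sum_{j\leq s}\epsilon_j$. Then $\alpha_s\to\alpha_*=0$, but $\alpha_s\geq\epsilon_s$. No rate of convergence holds, even with a constant that depends on the alphabet.
\item Take $d_s=0.99\min(1,S/s)$. The levels $2,\dots,S+1$ all return exactly $0.99$, while the true threshold is $0$. Agreement of any number of consecutive thresholds does not by itself imply exactness.
\item Take $d_s=0.99/\min(s,S)$. The threshold becomes exact on level $S+1$ and not before. Also $\alpha_s=(s'/s)\alpha_{s'}$ for $s\leq s'\leq S$, so Theorem \ref{thm:gain} is sharp up to its factor of $4$.
\end{itemize}

\subsubsection{A smooth objective on the sphere}

The irregularity of the alphabet can be moved from the constraint set into a smooth objective. For $0<\alpha<2$ consider the program
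\begin{equation}\label{eq:smooth}
\xi(f)=\min\{f(\x):\ \x\in\mR^{2n},\ \|\x\|=1,\ G\x=0\},\qquad f(\x)=\frac1{\sqrt n}\sum_{h=1}^{2n}\phi(\sqrt n\,x_h),
\end{equation}
which is feasible for large $n$. Its dual in \cite{StoFl} depends on the norm $y>0$ of the multiplier. It is obtained from (\ref{eq:dual}) by multiplying the first term by $y^2$, replacing $\|\cdot\|$ by $y\|\cdot\|$, and replacing $\sigma_\cX(\h)$ by $\max_{\|\x\|=1}(y\h^T\x-f(\x))$.

\begin{corollary}\label{cor:smooth}
Let $(d_s)$ be admissible with $d_\infty=0$. There is a $C^\infty$ function $\phi:\mR\to[0,\infty)$ with the following properties. For every $\alpha\in(0,2)$, $\liminf_n\mE\,\xi(f)/\sqrt n>0$. For $\alpha\leq d_s$ and every $y>0$, the dual of (\ref{eq:smooth}) is nonpositive at every $\p$-stationary triple with at most $s$ steps.
\end{corollary}
\begin{proof}
Let $\cB\subseteq[-1,1]$ be the set of real parts of points of $\cA$. By rotation invariance, $\cA\subseteq\cB^2$. Choose a smooth $\phi\geq0$ with zero set $\cB$ and with $\phi(v)=v^2$ for $|v|\geq2$. Then $f=0$ on $\cX_\cA$. So the dual of (\ref{eq:smooth}) is at most $y\,\psi_{rd}(\p,\q,y\c)$, where $\psi_{rd}$ is the dual of $\cX_\cA$, and the difference does not depend on $\p$. The second claim follows from Theorem \ref{thm:main}.

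For the first claim choose $d_s<d<\alpha/2$. Use (\ref{eq:cover}) for $\cA^{2n}$ and take real parts. Let $\cX'$ be the set of unit vectors within distance $2^{-l_s}$ of $n^{-1/2}\cB^{2n}$. It is a union of $s$ parts, and the $j$th part is covered by $2^{2dl_jn}$ sets of diameter at most $(2\pi\sqrt2+2)2^{-l_j}\le 11\cdot2^{-l_j}$. By Lemma \ref{lem:primal}(a), the kernel of $G$ misses $\cX'$ with probability tending to $1$. For each $\epsilon>0$ there is a $C_\epsilon$ with ${\rm dist}(v,\cB)^2\leq\epsilon+C_\epsilon\phi(v)$ for all $v$. A unit vector outside $\cX'$ therefore satisfies $4^{-l_s}\leq2\epsilon+C_\epsilon f(\x)/\sqrt n$. Take $\epsilon=4^{-l_s-1}$.
\end{proof}

\section{Limits of the entire hierarchy}

In Theorem \ref{thm:main} the hierarchy reaches the true threshold in the limit. For non-product sets, no use of the limiting dual can guarantee this.

\begin{theorem}\label{thm:blind}
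For each integer $P\geq2$ there are compact subsets $\cX^{(b)}=\cX^{(b)}_n$ of the unit sphere of $\mR^{2n}$, $0\leq b\leq1-1/P$, such that $\alpha_*(\cX^{(b)})=b$, while the limiting dual $\psi_{rd}(\p,\q,\c)$ does not depend on $b$. The latter holds for every $\alpha$, every number of steps, and every triple, and it remains true for positive exponents in any order.
\end{theorem}
\begin{proof}
Put $\delta=1-1/P$ and define $L$, $k_i$, and $a_i$ as in Section \ref{sec:constr}. For $1\leq j\leq P$, let $D^j$ be obtained from $\mN$ by deleting $(a_i,k_i]$ for all $i\equiv j\pmod P$, and let $\cA_j=\cA_{D^j}$. Choose nonnegative integers with $n_1+\dots+n_P=n$, such that $n_1/n\to1-b$ and $n_j/n\to b/(P-1)$ for $j\ge2$. Note that $b/(P-1)\le1-b$. Set
\[
\cX^{(b)}=n^{-1/2}\Big(\cA_1^n\cup\dots\cup\cA_P^n\cup\big(\cA_1^{n_1}\times\dots\times\cA_P^{n_P}\big)\Big).
\]
For the $j$th of the first $P$ pieces, $\frac1n\mT_{\q,\c}$ of the support function is $\mT_{\q,\c}\sigma_{\cA_j}$. For the last piece it is a convex combination of these numbers. Lemma \ref{lem:max}, which does not use the order of the exponents, gives $\Psi_{\cX^{(b)}}=\max_j\mT_{\q,\c}\sigma_{\cA_j}$. This does not depend on $b$.

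For $i\equiv j$, the set $\cA_j^n$ is covered by $2^{a_in}$ products of arcs of depth $k_i$. For $i\equiv1$, the last piece is covered by $2^{a_in_1+k_i(n-n_1)}$ such products. Lemma \ref{lem:primal}(a), applied to each piece with a large $i$, gives $\alpha_*\leq b$.

Now let $\alpha<d<b$. For large $n$, all $n_j/n$ are at most $1-d$. For $u\in[a_i,a_{i+1}]$, only the set $D^j$ with $j\equiv i$ misses any integers in $(k_{i-1},u]$, and it misses at most $u-a_i$ of them. So $\sum_j\frac{n_j}nS_{D^j}(u)$ obeys the bound (\ref{eq:count}). Lemma \ref{lem:primal}(b), applied to the last piece, gives $\mE\,\xi(\cX^{(b)})=O(1)$. Hence $\alpha_*=b$.
\end{proof}

This does not contradict \cite[Theorem 3]{StoFl}, which assumes the complete sfl RDT frame. It shows that some assumption is necessary. Any rule that computes a threshold from the limiting dual alone, by selecting stationary points or by letting the level grow, is correct for at most one of the sets $\cX^{(b)}$.

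\section{Conclusion}

For homogeneous Gaussian equations and ordered exponents, we have described the threshold sequences in $(0,1)$ that fl RDT can produce. They are nonincreasing, $s\alpha_s$ is nondecreasing up to a factor of $4$, and every sequence that satisfies both conditions exactly occurs for a product alphabet. Fast convergence in an application is therefore a property of that problem and needs its own justification. For general sets, the limiting dual does not determine the threshold at all.

Our examples are built from many widely separated scales, and they cast no doubt on the values computed for the classical perceptrons or for $\ell_1$ recovery. We have not treated inequality constraints, and we have not found the best constant in Theorem \ref{thm:gain}. The lower bounds concern the dual of \cite{StoFl}, in which one triple $(\p,\q,\c)$ serves all points of a given norm. They do not apply to duals that first split the set further, for instance by empirical measure as in \cite{BCHIM}. Indeed, our proofs of infeasibility use such a splitting.

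\begin{thebibliography}{99}\small

\bibitem{AL} P.~M. Aronow and P.~Lopatto. Replica symmetry breaking at arbitrary depth. arXiv:2609.05317, 2026.

\bibitem{AC} A.~Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.}, 335, 2015.

\bibitem{ACZ} A.~Auffinger, W.-K. Chen, and Q.~Zeng. The SK model is infinite step replica symmetry breaking at zero temperature. \emph{Comm. Pure Appl. Math.}, 73, 2020.

\bibitem{BM} A.~S. Besicovitch and P.~A.~P. Moran. The measure of product and cylinder sets. \emph{J. London Math. Soc.}, 20, 1945.

\bibitem{BD} M.~Bou\'e and P.~Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.}, 26, 1998.

\bibitem{BCHIM} J.~Boursier, H.-B. Chen, F.-H. Ho, V.~Issa, and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744, 2026.

\bibitem{CM} H.-B. Chen and J.-C. Mourrat. On the free energy of vector spin glasses with nonconvex interactions. \emph{Probab. Math. Phys.}, 6, 2025.

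\bibitem{CS} W.-K. Chen and A.~Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.}, 350, 2017.

\bibitem{EM} A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709, 2021.

\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mR^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.

\bibitem{Guerra} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.}, 233, 2003.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem{MouNC} J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.}, 2, 2021.

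\bibitem{MouUn} J.-C. Mourrat. Un-inverting the Parisi formula. arXiv:2308.10715, 2023.

\bibitem{OS} R.~Oppermann and M.~J. Schmidt. Universality class of replica symmetry breaking, scaling behavior, and the low-temperature fixed-point order function of the Sherrington--Kirkpatrick model. \emph{Phys. Rev. E}, 78, 2008.

\bibitem{StoReg} M.~Stojnic. Regularly random duality. arXiv:1303.7295, 2013.

\bibitem{StoLift} M.~Stojnic. Lifting $\ell_1$-optimization strong and sectional thresholds. arXiv:1306.3770, 2013.

\bibitem{StoSt} M.~Stojnic. Bilinearly indexed random processes -- stationarization of fully lifted interpolation. arXiv:2311.18097, 2023.

\bibitem{StoFl} M.~Stojnic. Fully lifted random duality theory. arXiv:2312.00070, 2023.

\bibitem{StoHop} M.~Stojnic. Studying Hopfield models via fully lifted random duality theory. arXiv:2312.00071, 2023.

\bibitem{StoPar} M.~Stojnic. Parametric RDT approach to computational gap of symmetric binary perceptron. arXiv:2601.10628, 2026.

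\bibitem{WV} Y.~Wu and S.~Verd\'u. R\'enyi information dimension: fundamental limits of almost lossless analog compression. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem{Zadik} I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

\end{thebibliography}

\end{document}
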